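# Continuity of the target map in convex conic programming

Claude

*Autonomous unpublished manuscript*

ABSTRACT. C. B. Chua used flags of faces to define a target map for an arbitrary convex conic program, and proved that it is a bijection from the primal-dual strictly feasible region onto the open dual cone. We ask when this bijection is continuous. We show that barriers for the faces (with no bound on their parameters) can be chosen to make it continuous for all problem data if and only if every limit of faces of the dual cone is a face. Among homogeneous cones, this happens exactly for the symmetric ones. For symmetric cones with log-determinant barriers, the map is locally bi-Lipschitz. We find the sharp constant in the natural local norms; it depends only on the condition number of the primal solution. Finally, on an irreducible symmetric cone of rank at least two, Chua's map and its primal-dual mirror image are the only continuous scale-invariant maps that agree with the Jordan product on pairs sharing a Jordan frame. Neither is everywhere differentiable.

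2020 *Mathematics Subject Classification.* 90C25; 90C51; 52A20; 17C20.

*Key words and phrases.* Target map; flags of faces; weighted barrier; stable convex set; homogeneous cone; symmetric cone; scale invariance.

## 1. INTRODUCTION

Let $K$ be an open convex cone with pointed closure in a Euclidean space of dimension $n\ge2$. Let $C$ be its closed dual cone, and let $K^\sharp=\operatorname{int}C$. A linear subspace $L$ and a pair $(\bar x,\bar s)\in K\times K^\sharp$ determine the primal-dual conic programs

$$\inf\{\langle\bar s,x\rangle: x\in(\bar x+L)\cap\operatorname{cl}K\},\qquad \inf\{\langle\bar x,s\rangle: s\in(\bar s+L^\perp)\cap C\}.\tag{1.1}$$

Their *strictly feasible region* is the $n$-dimensional convex set

$$\mathcal F=\mathcal F(L,\bar x,\bar s)=\big((\bar x+L)\cap K\big)\times\big((\bar s+L^\perp)\cap K^\sharp\big).$$

In linear programming, the *target map* $(x,s)\mapsto(x_1s_1,\dots,x_ns_n)$ is a diffeomorphism of $\mathcal F$ onto the positive orthant. The target-following methods of S. Mizuno [12] and of B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial [10] use two consequences of this: each target determines a unique pair of solutions, and nearby targets determine nearby pairs.

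C. B. Chua [3], building on his work on semidefinite programming [2], extended the first property to every cone $K$. The second property is not examined in [3], where the algorithm is confined to symmetric cones and prescribes only the eigenvalues of its targets. It is the subject of the present paper.

**1.1. The target map revisited.** For a nonzero closed convex cone $F\subseteq C$, let

$$K_F=\{x:\langle a,x\rangle>0\text{ for all }a\in F\setminus\{0\}\}\supseteq K.$$

A *barrier for $F$* is a function $f_F$ on $K_F$ that is constant along $F^\perp$ and restricts to a logarithmically homogeneous self-concordant barrier on $K_F\cap\operatorname{span}F$. These functions are the Legendre-Fenchel conjugates of such barriers on the relative interior $\operatorname{ri}F$ [14, Section 2.4]. The vector $-\nabla f_F(x)$ lies in $\operatorname{ri}F$, and $\nabla^2f_F(x)$ has range $\operatorname{span}F$.

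Following [3], choose a barrier for each nonzero face of $C$. Write $x^\sharp=-\nabla f_C(x)$, and let $e$ be the point with $e^\sharp=e$. Given $x\in K$, each $s\in C$ has a unique *expansion at $x$*,

$$s=-\sum_{i=1}^p\delta_i\nabla f_{F_i}(x),\qquad \delta_i>0,\quad F_1\supsetneq\dots\supsetneq F_p\text{ nonzero faces of }C.\tag{1.2}$$

Indeed, $F_1$ must be the minimal face of $s$, and $\delta_1$ must be the largest $\delta$ with $s+\delta\nabla f_{F_1}(x)\in F_1$. The remainder is then expanded in the same way.

The expansion of $w\in C$ at $e$ defines the *weighted barrier* $f_w=\sum_i\delta_if_{F_i}$. The map $\Phi_x:w\mapsto-\nabla f_w(x)$ is therefore a bijection of $C$. For every face $F$, every $v\in C$ and all $\mu,t\geq0$, it satisfies

$$\Phi_e=\mathrm{id},\qquad \Phi_x(\operatorname{ri}F)=\operatorname{ri}F,\qquad \Phi_x(\mu e+tv)=\mu x^\sharp+t\,\Phi_xv.\tag{1.3}$$

Chua's *target map* is

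$$\mathcal T:K\times K^\sharp\to K^\sharp,\qquad \mathcal T(x,s)=\Phi_x^{-1}s.$$

It restricts to a bijection $\mathcal F\to K^\sharp$ on every strictly feasible region [3, Theorem 1]. It sends the *central pairs* $(x,\mu x^\sharp)$ to $\mu e$. It does not change when the barrier for a proper face is multiplied by a positive constant or shifted by a constant.

**1.2. Continuity in convex conic programming.** For $x\in K_F$, put $F[x]=\{a\in F:\langle a,x\rangle\le1\}$. We write $F_k\to F$ when $F_k[e]\to F[e]$ in the Hausdorff metric. By Blaschke's selection theorem, the nonzero closed convex subcones of $C$ form a compact space.

**Definition 1** (Stable cone)**.** The cone $C$ is *stable* if every limit of faces of $C$ is a face of $C$.

This is the conic form of a classical property of convex bodies [15, 16]. Polyhedral cones, strictly convex cones and three-dimensional cones are stable, and so are products of stable cones. An unstable example is the cone of positive semidefinite $3\times3$ matrices with $X_{12}=0$. For $t>0$, the outer squares of $(1,0,0)$ and $(0,t,1)$ generate a face of this cone, but for $t=0$ they do not.

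**Theorem 1** (Continuity of target map)**.** *Fix the barrier $f_C$ and a subspace $L$. The following are equivalent.*

1. *$C$ is stable.*
2. *For some choice of barriers for the proper faces, $\mathcal T$ is continuous on $K\times K^\sharp$ and maps every strictly feasible region homeomorphically onto $K^\sharp$.*
3. *For some choice of barriers for the proper faces, $\mathcal T$ is continuous on $\mathcal F(L,\bar x,\bar s)$ for all $(\bar x,\bar s)\in K\times K^\sharp$.*

The main difficulty is that the faces of a stable cone may converge to a face of lower dimension, and the universal barrier is not continuous under such limits. We construct barriers that are, using intrinsic volumes. The construction does not control the barrier parameters.

Differentiability is much more restrictive.

**Proposition 1.** *Let the barriers be chosen arbitrarily. If $C$ is indecomposable and $\mathcal T|_{\mathcal F}$ is differentiable at a central pair $(x,\mu x^\sharp)$, then $x$ is a multiple of $e$. For any $C$ and any fixed $L$, if $\mathcal T$ is differentiable on $\mathcal F(L,\bar x,\bar s)$ for all $(\bar x,\bar s)$, then $C$ is linearly isomorphic to the nonnegative orthant.*

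**1.3. Specialization to homogeneous and symmetric cones.** A cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual for some inner product. The next theorem shows that stability can replace self-duality in this definition.

**Theorem 2** (Stable homogeneous cones)**.** *If $K$ is homogeneous, the following are equivalent.*

1. *$K$ is symmetric.*
2. *$C$ is stable.*
3. *The extreme points of a compact base of $C$ form a compact $C^1$ submanifold, whose components may have different dimensions.*

Thus, on a homogeneous cone that is not symmetric, every choice of barriers and of $L$ leaves the target map discontinuous for some data $(\bar x,\bar s)$.

Now let $K=\Omega$ be the symmetric cone of a Euclidean Jordan algebra $\mathfrak J$ of rank $r$, with the trace inner product. Use the log-determinant barriers for all faces, so that $e$ is the identity element. For $w\in\Omega$ and $z=(x,s)\in\Omega^2$, define the local norms

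$$\|v\|_w^2=\langle v,\nabla^2f_w(e)^{-1}v\rangle,\qquad \|(\Delta_x,\Delta_s)\|_z^2=\langle\Delta_x,H\Delta_x\rangle+\langle\Delta_s,H^{-1}\Delta_s\rangle,$$

where $H=\nabla^2f_{\mathcal T(z)}(x)$. In linear programming, the derivative of $\mathcal T|_{\mathcal F}$ is an isometry between these norms. In general, for $z\in\mathcal F$, let $m(z)$ and $M(z)$ be the lower and upper limits of

$$\frac{\|\mathcal T(z')-\mathcal T(z)\|_{\mathcal T(z)}}{\|z'-z\|_z}\qquad\text{as }z'\to z\text{ in }\mathcal F.$$

Let $\kappa(x)$ be the largest ratio of two eigenvalues of $x$ belonging to the same simple summand of $\mathfrak J$.

**Theorem 3** (Distortion of target map)**.** *For a symmetric cone with log-determinant barriers, every $z=(x,s)$ in every strictly feasible region $\mathcal F$ satisfies*

$$\kappa(x)^{-1/2}\le m(z)\le M(z)\le\kappa(x)^{1/2}.$$

*In particular, $\mathcal T|_{\mathcal F}$ is locally bi-Lipschitz. Both bounds are sharp near every central pair $z_0=(x_0,\mu x_0^{-1})\in\mathcal F$:*

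$$\liminf_{z\to z_0}m(z)=\kappa(x_0)^{-1/2},\qquad\limsup_{z\to z_0}M(z)=\kappa(x_0)^{1/2}.$$

No gap between the weights is needed. The proof also gives a step-size rule for targets with arbitrary flags; see Corollary 1.

Our last result shows that continuity and scale invariance essentially force Chua's construction. Let $G$ be the identity component of the automorphism group of $\Omega$. We call a map $\mathcal S:\Omega^2\to\Omega$ *scale-invariant* if rescaling the problem does not affect whether two pairs have the same target:

$$\mathcal S(x,s)=\mathcal S(x',s')\implies\mathcal S(g^{-t}x,gs)=\mathcal S(g^{-t}x',gs')\qquad\text{for all }g\in G.$$

**Theorem 4** (Uniqueness of target map)**.** *Let $\Omega$ be an irreducible symmetric cone of rank $r\ge2$, and let $\mathcal T$ be its target map for the log-determinant barriers. Exactly two continuous scale-invariant maps $\mathcal S:\Omega^2\to\Omega$ satisfy $\mathcal S(x,s)=x\circ s$ whenever $x$ and $s$ share a Jordan frame. They are $\mathcal T(x,s)$ and $\mathcal T(s,x)$.*

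Bijectivity is not assumed here. It follows that no map of this kind is symmetric in $(x,s)$ and, by Proposition 1, that none is everywhere differentiable.

**1.4. Comparison with existing results.** The target maps of R. Monteiro and P. Zanjácomo [13] are smooth, and are shown there to be injective on neighborhoods of the central path. That of J. Sturm and S. Zhang [19] retains only eigenvalues. Scale invariance and primal-dual symmetry were studied as design principles by L. Tunçel [21]. Theorem 4 shows that, in the form used here, the two are incompatible for continuous extensions of the target map. The estimates in [3, Section 3] control the eigenvalues of the target, whereas Theorem 3 controls the whole target.

Stable convex sets were studied by S. Papadopoulou [15], and compactness of the space of faces by H. Reiter and N. Stavrakas [16]. B. Fuglede [5] considered continuous selections in Minkowski's theorem on extreme points, and the compactness argument of Lemma 1 is in the same spirit. For the target map, however, a continuous choice of one point in each face is not enough. We need a continuous choice of barriers, which is the content of Lemma 2.

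The closest result to Theorem 2 that we know is due to H. Barnum, C. Ududec and J. van de Wetering [1]. They prove that a homogeneous cone is symmetric if the symmetry group of a base acts transitively on its extreme points. An orbit of a compact linear group is a compact submanifold, so their theorem is a special case of (3)⇒(1). Our conditions involve no group action on the base, and they are also necessary. The proof uses H. Ishi's description of homogeneous cones [7, 9]; the resulting facial structure is developed by J. Gouveia, M. Ito and B. Lourenço [6].

The action $*$ used in Section 4 is classical in another language. It is the action of $G$ on the cone over the boundary at infinity of the symmetric space $\Omega$; see, e.g., [11].

**1.5. Organization of paper.** Section 2 proves Theorem 1 and Proposition 1. Sections 3, 4 and 5 prove Theorems 2, 3 and 4, respectively. The appendix states the known structural facts that we use.

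## 2. TARGET MAP FOR CONVEX CONIC PROGRAMMING

By invariance of domain, the bijection $\mathcal T|_{\mathcal F}$ is a homeomorphism whenever it is continuous. In Theorem 1, the implication (2)⇒(3) is trivial.

**2.1. Necessity of stability.**

*Proof of Theorem 1, (3)⇒(1).* Let $F_k$ be nonzero faces with $F_k\to Q$. We first show that

$$\Phi_xv\in Q\qquad\text{for all }v\in Q\text{ and }x\in K.\tag{2.1}$$

Take $v_k\in F_k$ with $v_k\to v$, and consider the region with subspace $L$ through the pair $(x,x^\sharp+\Phi_xv)$. By (1.3), this pair has target $e+v$. Let $(x_k,s_k)$ be the pair in this region with target $e+v_k$. The inverse of the target map is continuous, so $(x_k,s_k)\to(x,x^\sharp+\Phi_xv)$. By (1.3) again, $s_k-x_k^\sharp=\Phi_{x_k}v_k\in F_k$. Passing to the limit gives (2.1).

Let $F$ be the smallest face containing $Q$. Then $Q\cap\operatorname{ri}F$ is nonempty and closed in $\operatorname{ri}F$. For $v$ in this set, the map $x\mapsto\Phi_xv$ takes values in $Q$ and sends $e$ to $v$. Its derivative at $e$ is $-\nabla^2f_v(e)$, which has range $\operatorname{span}F$. Hence $Q$ contains a neighborhood of $v$ in $F$. So $Q\cap\operatorname{ri}F$ is also open in the connected set $\operatorname{ri}F$, and $Q=F$. □

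**2.2. Barriers that vary continuously with the face.**

**Lemma 1.** *Suppose that $C$ is stable. Suppose also that, after the barriers are multiplied by positive constants and shifted by constants, $F_k\to F$ implies $f_{F_k}\to f_F$ pointwise on $K$. Then $\mathcal T$ is continuous on $K\times K^\sharp$.*

*Proof.* Let $(x_k,s_k)\to(x,s)$. It suffices to find a subsequence along which the targets converge to $\mathcal T(x,s)$. Pad the expansions with repeated faces and zero coefficients, so that

$$s_k=-\sum_{i=1}^n\delta_{ik}\nabla f_{F_{ik}}(x_k),\qquad \mathcal T(x_k,s_k)=-\sum_{i=1}^n\delta_{ik}\nabla f_{F_{ik}}(e).$$

Along a subsequence, $F_{ik}\to F_i$ for nonzero faces $F_1\supseteq\dots\supseteq F_n$. The gradients of the barriers then converge locally uniformly on $K$ [17, Theorem 25.7]. Since $\langle-\nabla f_{F_i}(x),e\rangle>0$, pairing the first equation with $e$ shows that the $\delta_{ik}$ are bounded. We may therefore assume $\delta_{ik}\to\delta_i$.

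In the limit, $s=-\sum_i\delta_i\nabla f_{F_i}(x)$. After equal faces are merged and zero terms deleted, this is the unique expansion (1.2). Hence $\mathcal T(x,s)=-\sum_i\delta_i\nabla f_{F_i}(e)=\lim\mathcal T(x_k,s_k)$. □

**Lemma 2** (Continuous family of barriers)**.** *To each nonzero closed convex cone $F\subseteq C$ one can assign a function $\hat f_F$ on $K_F$ such that some positive multiple of $\hat f_F$ is a barrier for $F$, and $F_k\to F$ implies $\hat f_{F_k}\to\hat f_F$ pointwise on $K$.*

*Proof.* Let $V_j$ be the $j$th intrinsic volume [18]. It is continuous on compact convex sets, and positive exactly on those of dimension at least $j$. Put $v_j(F)=V_j(F[e])$, with $v_{n+1}=0$.

*Step 1: concave functions from intrinsic volumes.* For $1\le j\le\dim F$, define $\phi_{j,F}(x)=V_j(F[x])^{-1/j}$ on $K_F$. By Kubota's formula, $V_j(F[x])$ is a constant multiple of the average volume of the orthogonal projections $\pi F[x]$ onto $j$-dimensional subspaces. The radial function of $\pi F[x]$ at a unit vector $y$ is

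$$\sup\{1/\langle a,x\rangle:a\in F,\ \pi a=y\}\qquad(\sup\emptyset=0),$$

which is convex in $x$. Integrating its $j$th power shows that $V_j(F[x])$ is convex in $x$.

Thus $\phi=\phi_{j,F}$ is positive, homogeneous of degree one and quasi-concave, hence concave. At each point $y$ of differentiability,

$$\langle\nabla\phi(y),x\rangle\ge\phi(x)\quad\text{for all }x\in K_F,\qquad\text{with equality at }x=y.\tag{2.2}$$

In particular, $\nabla\phi(y)\in F\setminus\{0\}$.

*Step 2: smoothing.* Fix a probability measure $\rho$ on $K$ with a positive density. For $0<p<\infty$ and $x\in K_F$, set

$$h^{p}_{j,F}(x)=\frac1p\log\int_K\langle\nabla\phi_{j,F}(y),x\rangle^{-p}\,d\rho(y),\qquad h^\infty_{j,F}(x)=-\log\phi_{j,F}(x).$$

For $x\in K$, the essential infimum over $y$ of $\langle\nabla\phi(y),x\rangle$ equals $\phi(x)$, as one sees from (2.2) by letting $y\to x$. Hence $h^p_{j,F}$ increases to $h^\infty_{j,F}$ on $K$ as $p\to\infty$.

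For finite $p$, the function $h^p_{j,F}$ is smooth, logarithmically homogeneous and constant along $F^\perp$. It is convex because the integrand is log-convex. Write

$$|u|_x=\sup_{a\in F\setminus\{0\}}\frac{|\langle a,u\rangle|}{\langle a,x\rangle}.$$

The integral $I(x)$ above satisfies $|D^kI(x)[u,\dots,u]|\le p(p+1)\cdots(p+k-1)\,|u|_x^k\,I(x)$. Consequently, for some constant $\gamma_p$,

$$|D^3h^p_{j,F}(x)[u,u,u]|\le\gamma_p|u|_x^3.\tag{2.3}$$

*Step 3: the barrier.* Let $p_j(F)=1/v_{j+1}(F)\in(0,\infty]$, and define

$$\hat f_F(x)=\sum_{j=1}^{\dim F}v_j(F)\Big(h_{j,F}^{p_j(F)}(x)-h_{j,F}^{p_j(F)}(e)\Big).\tag{2.4}$$

The exponent $p_j(F)$ is infinite only for $j=\dim F$. Up to a positive factor and an additive constant, that term is $\log\int_Fe^{-\langle a,x\rangle}da$. It therefore equals $\alpha f$, where $\alpha>0$ and $f$ is a barrier for $F$, namely the universal barrier; see [14, Theorem 2.5.1] and [8].

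The Dikin ellipsoids of $f$ lie in $K_F$, so $|u|_x^2\le D^2f(x)[u,u]$. The remaining terms of (2.4) are convex and obey (2.3). Hence

$$|D^3\hat f_F(x)[u,u,u]|\le\gamma\,\big(D^2\hat f_F(x)[u,u]\big)^{3/2}$$

for some constant $\gamma$ depending on $F$. The remaining terms are also bounded below on bounded sets, so $\hat f_F$ tends to infinity at the boundary of $K_F$. A sufficiently large multiple of $\hat f_F$ is thus a barrier for $F$.

*Step 4: continuity.* Let $F_k\to F$ and $x\in K$. We treat each term of (2.4) separately.

Suppose first that $j>\dim F$. Choose $\beta$ with $\beta^{-1}\langle a,e\rangle\le\langle a,x\rangle\le\beta\langle a,e\rangle$ for all $a\in C$. Every parenthesis in (2.4) has absolute value at most $\log\beta$. Since $v_j(F_k)\to0$, the $j$th term, if present, tends to zero.

Suppose now that $j\le\dim F$. For every $y\in K$ we have $F_k[y]\to F[y]$, so $\phi_{j,F_k}\to\phi_{j,F}$ on $K$. The gradients then converge almost everywhere [17, Theorem 24.5]. By (2.2), the functions $y\mapsto1/\langle\nabla\phi_{j,F_k}(y),x\rangle$ are uniformly bounded. If $p_j(F)<\infty$, the $j$th term converges by dominated convergence. If $p_j(F)=\infty$, then for each finite $q$ and all large $k$,

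$$h^q_{j,F_k}(x)\le h^{p_j(F_k)}_{j,F_k}(x)\le h^\infty_{j,F_k}(x).$$

Letting $k\to\infty$ and then $q\to\infty$ shows that the middle expression tends to $h^\infty_{j,F}(x)$. The same applies at $x=e$. □

*Proof of Theorem 1, (1)⇒(2).* Keep $f_C$, and use Lemma 2 for the proper faces. Limits of proper faces lie in the boundary of $C$, so $C$ is isolated among the faces. Lemma 1 now applies. □

**2.3. Differentiability.**

*Proof of Proposition 1.* Suppose that $\mathcal T|_{\mathcal F}$ is differentiable at $(x,\mu x^\sharp)$. On $\mathcal F$, consider the map

$$\Psi(x',s')=s'-\mu x'^\sharp.\tag{2.5}$$

Its derivative at the central pair is $(\Delta_x,\Delta_s)\mapsto\Delta_s+\mu\nabla^2f_C(x)\Delta_x$. This is injective on $L\times L^\perp$, because $\langle\Delta_x,\Delta_s\rangle=0$. So $\Psi$ has a differentiable local inverse near $0$. Let $B$ be the derivative of $\mathcal T\circ\Psi^{-1}$ at $0$.

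Let $v$ span an extreme ray of $C$. Up to an additive constant, the barrier for this ray is a multiple of $-\log\langle v,\cdot\rangle$. Writing $(x_t,s_t)=\Psi^{-1}(tv)$ for small $t>0$, we obtain from (1.3) that

$$\mathcal T(x_t,s_t)=\mu e+t\,\frac{\langle v,x_t\rangle}{\langle v,e\rangle}\,v.$$

Thus every extreme vector $v$ is an eigenvector of $B$, with eigenvalue $\langle v,x\rangle/\langle v,e\rangle$. So $C$ is the direct sum of its intersections with the eigenspaces of $B$. If $C$ is indecomposable, there is a single eigenvalue $\lambda$, and $x=\lambda e$.

If $C$ has $n+1$ distinct extreme rays, a generic $x\in K$ would give $n+1$ distinct eigenvalues. Hence $\mathcal T$ is not differentiable on $\mathcal F(L,x,x^\sharp)$. □

## 3. STABLE HOMOGENEOUS CONES

The dual of a homogeneous cone is homogeneous [22]. We may therefore take $C$ in the block matrix form of Section A.1, with block spaces $\mathcal V_{lk}$ of dimensions $d_{lk}$. Let $\mathcal E$ be the set of nonzero vectors on extreme rays of $C$.

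**Lemma 3.** *Suppose that $\mathcal E\cup\{0\}$ is closed. If $j<k<l$ and $d_{kj}>0$, then $d_{lj}=d_{lk}$, and this number is either zero or at least $d_{kj}$.*

*Proof.* Let $B\in\mathcal V_{kj}$ with $|B|=1$. The map $Y\mapsto YB$ is an isometry from $\mathcal V_{lk}$ into $\mathcal V_{lj}$, so $d_{lk}\le d_{lj}$.

For $A\in\mathcal V_{lj}$, let $u_t$ be the block column with entries $tI,B,A$ in positions $j,k,l$ and zeros elsewhere. Then $u_tu_t^T\in\mathcal E$ for $t>0$, so $u_0u_0^T\in\mathcal E$. If $v$ is the block column with entries $I,AB^T$ in positions $k,l$, then

$$u_0u_0^T=vv^T+\big(|A|^2-|AB^T|^2\big)E_l.$$

The last term is a Schur complement of a positive semidefinite matrix, so its coefficient is nonnegative. Extremality forces the coefficient to vanish. By homogeneity, $|AB^T|=|A||B|$ for all $A\in\mathcal V_{lj}$ and $B\in\mathcal V_{kj}$.

Fixing $B\ne0$ gives $d_{lj}\le d_{lk}$. If $d_{lj}>0$, fixing $A\ne0$ gives $d_{kj}\le d_{lk}$. □

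*Proof of Theorem 2.* (1)⇒(2) and (3). The faces of a symmetric cone are the sets $F_c=\mathcal P_cC$, where $c$ is an idempotent, and $F_c[e]=\mathcal P_c(C[e])$. The idempotents form a compact set and $F_c$ depends continuously on $c$, which gives (2). The extreme points of the trace-one base are the primitive idempotents. They form finitely many orbits of a compact linear group, which gives (3).

For the converses, join $k$ and $l$ by an edge when $d_{lk}>0$. We show that each component of this graph is complete and that $d_{lk}$ is constant on its edges. The cone is then a direct sum of symmetric cones, by Vinberg's criterion in Section A.1.

(2)⇒(1). Suppose that $X_i\to X\ne0$ in $C$. Any limit of the minimal faces of the $X_i$ is a face containing $X$. So the dimension of the minimal face is lower semicontinuous. In particular, Lemma 3 applies.

Let $j<k<l$ with $d_{lk}>0$, and take $Y\in\mathcal V_{lk}$ with $|Y|=1$. Let $u_t$ have entries $tI,Y$ in positions $k,l$. For $t>0$, the matrix $E_j+u_tu_t^T$ lies in the orbit of $E_j+E_k$, so its minimal face has dimension $2+d_{kj}$. Its limit is $E_j+E_l$, whose minimal face has dimension $2+d_{lj}$. Therefore

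$$d_{lk}>0\implies d_{lj}\le d_{kj}.\tag{3.1}$$

Now suppose that two of the numbers $d_{kj},d_{lj},d_{lk}$ are positive. By (3.1), $d_{kj}>0$ in every case. Lemma 3 then gives $d_{kj}\le d_{lj}=d_{lk}$, and (3.1) gives equality. Hence any two adjacent edges lie in a triangle on which $d$ is constant, which proves the claim.

(3)⇒(1). Here $\mathcal E$ is a $C^1$ submanifold, and Lemma 3 applies. Write $j\prec k$ when $j<k$ and $d_{kj}>0$. By Lemma 3, this is a partial order in which the elements above any given element form a chain. Each component of the graph therefore has the form $J\cup\{l\}$, where $l$ is maximal and $J=\{j:j\prec l\}$. We may assume $J\neq\emptyset$.

Take $j\in J$ and $A\in\mathcal V_{lj}$ with $|A|=1$, and let $u_t$ have entries $tI,A$ in positions $j,l$. The curve $u_tu_t^T$ lies in $\mathcal E$ and starts at $E_l$. Its initial velocity has $A$ in block $(l,j)$, $A^T$ in block $(j,l)$, and zeros elsewhere. Counting also the radial direction, we see that $\mathcal E$ has dimension at least $1+\sum_{k\in J}d_{lk}$ at $E_l$.

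Near $E_l$, the set $\mathcal E$ is covered by the orbits of the $E_j$ with $j\in J\cup\{l\}$, because the $(l,l)$ block vanishes on the other orbits. The orbit of $E_j$ has dimension $1+\sum_{k>j}d_{kj}$. Hence some $j\in J$ satisfies

$$\sum_{k\in J}d_{lk}\ \le\ d_{lj}+\sum_{j\prec k\prec l}d_{kj}\ \le\ d_{lj}+\sum_{j\prec k\prec l}d_{lk},$$

where the second inequality is Lemma 3. Equality must hold throughout. Thus $J\cup\{l\}$ is a chain with least element $j$, and $d_{kj}=d_{lk}=d_{lj}$ for $j\prec k\prec l$. Finally, Lemma 3 gives $d_{k'k}=d_{k'j}=d_{lj}$ for $j\prec k\prec k'\preceq l$. □

## 4. DISTORTION OF THE TARGET MAP ON SYMMETRIC CONES

From now on, $K=\Omega$ is symmetric and the barriers are $f_{F_c}(x)=-\log\det(\mathcal P_cx+e-c)$. They depend continuously on the idempotent $c$, so $\mathcal T$ is continuous by Lemma 1.

**4.1. An action on the target space.** Let $w=\sum_i\omega_ic_i$ be a spectral decomposition with $0<\omega_1\le\dots\le\omega_r$, and put $q_t(w)=\sum_{\omega_i>t}c_i$. Since $-\nabla f_{F_c}(e)=c$ and $\nabla^2f_{F_c}(e)=\mathcal P_c$, we have

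$$w=\int_0^\infty q_t(w)\,dt,\qquad f_w=\int_0^\infty f_{F_{q_t(w)}}\,dt,\qquad\nabla^2f_w(e)=\int_0^\infty\mathcal P_{q_t(w)}\,dt.\tag{4.1}$$

In terms of Peirce components, the last formula gives

$$\|v\|_w^2=\sum_{i\le j}\|v_{ij}\|^2/\omega_i.$$

Up to normalization, this is the norm appearing in [3, Theorem 8]. By dominated convergence, $\nabla^2f_w(x)$ is continuous in $(x,w)$.

For $g\in G$, let $g*c$ be the idempotent with $F_{g*c}=gF_c$. Define

$$g*w=\int_0^\infty g*q_t(w)\,dt.$$

Then $q_t(g*w)=g*q_t(w)$, and $*$ is an action of $G$ on $\Omega$.

The map $g:F_c\to F_{g*c}$ multiplies determinants by a constant. To see this, factor $g$ into a triangular automorphism preserving $F_c$ followed by a Jordan automorphism [3, Proposition 2 and Lemma A.2]. Taking conjugates and using (4.1), we get

$$f_{g*w}(g^{-t}x)=f_w(x)+\text{const},\qquad\text{whence}\qquad\mathcal T(g^{-t}x,gs)=g*\mathcal T(x,s).\tag{4.2}$$

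Since $\mathcal T(e,s)=s$, it follows that

$$\mathcal T(x,s)=\mathcal P_{x^{-1/2}}*(\mathcal P_{x^{1/2}}s).\tag{4.3}$$

For spectral decompositions $w=\sum\omega_ic_i$ and $w'=\sum\omega'_jc'_j$ in $\Omega$, set

$$\chi(w,w')=\sum_{i,j}\frac{(\omega_i-\omega_j')^2}{\min(\omega_i,\omega'_j)}\,\langle c_i,c_j'\rangle.$$

**Lemma 4.** *If $x\in\Omega$ and $g=\mathcal P_{x^{-1/2}}$, then*

$$\kappa(x)^{-1}\chi(w,w')\le\chi(g*w,g*w')\le\kappa(x)\,\chi(w,w').$$

*The same inequalities hold with $\chi$ replaced by the squared Euclidean distance.*

*Proof.* We claim that any two idempotents $c,c'$ satisfy

$$\langle g*c,\ e-g*c'\rangle\le\kappa(x)\,\langle c,\ e-c'\rangle.\tag{4.4}$$

It suffices to work in one simple summand. There $\alpha e\le x\le\beta e$ in the order of the cone, with $\beta/\alpha\le\kappa(x)$.

The element $g^{-1}(g*c)$ lies in $F_c$ and is at most $g^{-1}e=x\le\beta e$. Applying $\mathcal P_c$ shows that it is at most $\beta c$. Hence $g*c\le\beta\,gc$.

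The face conjugate to $gF_{c'}$ is $g^{-1}F_{e-c'}$. So $e-g*c'=g^{-1}*(e-c')$, and by the same argument this is at most $\alpha^{-1}g^{-1}(e-c')$. Pairing the two bounds gives (4.4), because $g$ is self-adjoint.

For $a>b>0$, direct integration gives

$$\frac{(a-b)^2}{b}=\iint_{b<\sigma<\tau<a}\frac{2\tau}{\sigma^{2}}\,d\sigma\,d\tau.$$

Therefore

$$\chi(w,w')=\iint_{0<\sigma<\tau}\frac{2\tau}{\sigma^2}\Big(\langle q_\tau(w),e-q_\sigma(w')\rangle+\langle q_\tau(w'),e-q_\sigma(w)\rangle\Big)\,d\sigma\,d\tau.$$

The upper bound follows from (4.4), and the lower bound follows on replacing $x$ by $x^{-1}$. The quantity $\|w-w'\|^2=\sum_{i,j}(\omega_i-\omega_j')^2\langle c_i,c_j'\rangle$ has the same representation with $2\tau/\sigma^2$ replaced by $2$. □

**Example 1.** In semidefinite programming, let $SX=Q(\Lambda+N)Q^T$ be a Schur decomposition, with $N$ strictly upper triangular and the diagonal $\Lambda$ in decreasing order. The spectral subspaces of $SX$ are the images under $X^{-1/2}$ of those of $X^{1/2}SX^{1/2}$. So (4.3) says that $\mathcal T(X,S)=Q\Lambda Q^T$. Although $Q$ cannot be chosen continuously near repeated eigenvalues, Lemma 4 gives the dimension-free bound

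$$\|\mathcal T(X,S)-\mathcal T(X,S')\|_F\le\sqrt{\kappa(X)}\;\|X^{1/2}(S-S')X^{1/2}\|_F.$$

**4.2. Local estimates.**

**Lemma 5.** *For every $w\in\Omega$, we have $\chi(w,w+v)=(1+o(1))\|v\|_w^2$ as $v\to0$.*

*Proof.* Write $w=\sum_a\mu_ap_a$ with distinct eigenvalues $\mu_a$, and take Peirce components with respect to the idempotents $p_a$. For every $y\in\mathfrak J$,

$$\langle p_a,y^2\rangle=\langle p_a\circ y,y\rangle=\|y_{aa}\|^2+\tfrac12\sum_{b\ne a}\|y_{ab}\|^2.\tag{4.5}$$

Let $w'=w+v=\sum_j\omega_j'c_j'$. Let $J_b$ index the eigenvalues of $w'$ that are close to $\mu_b$, and put

$$p_b'=\sum_{j\in J_b}c_j',\qquad\chi_{ab}=\sum_{j\in J_b}(\mu_a-\omega_j')^2\langle p_a,c_j'\rangle.$$

All summands are nonnegative, so $\chi(w,w')=(1+o(1))\sum_{a,b}\chi_{ab}/\min(\mu_a,\mu_b)$.

Let $a\ne b$. Since $p_a\circ p_b=0$, we have $\langle p_a,p_b'\rangle=\langle p_a,(p_b'-p_b)^2\rangle$. The perturbation formula (A.1), together with (4.5), now gives $\chi_{ab}=\frac12\|v_{ab}\|^2+o(\|v\|^2)$.

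By (4.5) again, $\sum_b\chi_{ab}=\langle p_a,(w'-\mu_ae)^2\rangle=\langle p_a,v^2\rangle$. Subtracting the terms with $b\neq a$ leaves $\chi_{aa}=\|v_{aa}\|^2+o(\|v\|^2)$. Summing over $a$ and $b$ proves the lemma. □

*Proof of Theorem 3.* Fix $z=(x,s)\in\mathcal F$, and let $g=\mathcal P_{x^{-1/2}}$ and $\hat w=g^{-1}s$. For $z'=(x',s')\in\mathcal F$, write

$$(gx',g^{-1}s')=(e+\Delta_x,\ \hat w+\Delta_s),\qquad\hat w'=\mathcal T(gx',g^{-1}s').$$

By (4.2), $\mathcal T(z)=g*\hat w$ and $\mathcal T(z')=g*\hat w'$. The map $z'\mapsto\hat w'$ is a homeomorphism onto $\Omega$, being the target map of a rescaled region.

Let $\hat H=\nabla^2f_{\hat w}(e)$. We expand $\hat w+\Delta_s=-\nabla f_{\hat w'}(e+\Delta_x)$ about $e$. The joint continuity of the Hessian gives

$$\hat w'-\hat w=\Delta_s+\hat H\Delta_x+o(\|\Delta_x\|)\qquad\text{as }z'\to z.$$

Since $\langle\Delta_x,\Delta_s\rangle=0$, we obtain

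$$\|\hat w'-\hat w\|_{\hat w}^2=(1+o(1))\big(\langle\Delta_x,\hat H\Delta_x\rangle+\langle\Delta_s,\hat H^{-1}\Delta_s\rangle\big)=(1+o(1))\,\|z'-z\|_z^2,$$

where the last equality uses (4.2). Applying Lemma 5 at $\hat w$ and at $g*\hat w$ yields

$$\frac{\|\mathcal T(z')-\mathcal T(z)\|^2_{\mathcal T(z)}}{\|z'-z\|_z^2}=(1+o(1))\,\frac{\chi(g*\hat w,g*\hat w')}{\chi(\hat w,\hat w')}.\tag{4.6}$$

Lemma 4 now gives the bounds on $m(z)$ and $M(z)$. The local norms vary continuously, so $\mathcal T|_{\mathcal F}$ and its inverse have locally bounded pointwise Lipschitz constants. Both are therefore locally Lipschitz.

For sharpness, write $x_0=\sum\lambda_ic_i$, and take distinct $c_i,c_j$ in the same simple summand. (If there are none, then $\kappa\equiv1$ and there is nothing to prove.) With $\Psi$ as in (2.5), we have $\mathcal P_{x^{1/2}}s=\mu e+\mathcal P_{x^{1/2}}\Psi(z)$. So $z\mapsto\hat w$ is a local diffeomorphism at $z_0$. Hence there are points $z_\varepsilon\to z_0$ in $\mathcal F$ with $\hat w=\mu e+\varepsilon c_i$ and $\varepsilon>0$.

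In (4.6), take $\hat w'=\mu e+\varepsilon c'$, where $c'$ is a primitive idempotent near $c_i$. Then $\chi(\hat w,\hat w')=\varepsilon^2\mu^{-1}\|c'-c_i\|^2$, and likewise for the images under $g*$. The quotient on the right of (4.6) thus equals

$$\frac{\|g*c'-g*c_i\|^2}{\|c'-c_i\|^2},\qquad\text{where}\quad g*c'=\frac{gc'}{\operatorname{tr}(gc')}.$$

Let $c'\to c_i$ along a curve with nonzero tangent $\xi\in\mathfrak J_{ij}$. The limit of this quotient lies between $m(z_\varepsilon)^2$ and $M(z_\varepsilon)^2$, and it is a continuous function of $g$.

At $g_0=\mathcal P_{x_0^{-1/2}}$ we have $g_0c_i=c_i/\lambda_i$, $g_0\xi=\xi/\sqrt{\lambda_i\lambda_j}$ and $\operatorname{tr}\xi=0$. So the derivative of $c'\mapsto g_0*c'$ at $c_i$ is

$$\xi\mapsto\sqrt{\lambda_i/\lambda_j}\;\xi.\tag{4.7}$$

It remains to choose $i,j$ with $\lambda_i/\lambda_j=\kappa(x_0)^{\pm1}$ and let $\varepsilon\to0$. □

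**4.3. Approximating weighted centers with arbitrary flags.** The primal solution with target $w'$ minimizes $f_{w'}+\langle\bar s,\cdot\rangle$ over $\bar x+L$. The next estimate bounds the Newton decrement for this problem without the restriction on flags made in [3, Remark 2].

**Corollary 1.** *Let $(x,s)\in\mathcal F$ have target $w$, and let $w'\in\Omega$ have least eigenvalue $\omega_1'$. The function $(f_{w'}+\langle\bar s,\cdot\rangle)/\omega_1'$ is self-concordant on $(\bar x+L)\cap\Omega$, and its Newton decrement at $x$ is at most*

$$\sqrt{2\kappa(x)\,\chi(w,w')/\omega_1'}.$$

*If this number is at most $1/4$, Newton's method started at $x$ converges quadratically to the primal solution with target $w'$.*

*Proof.* Let $|u|_x$ be the least $t$ with $-tx\le u\le tx$. These inequalities are preserved by $\mathcal P_c$, so

$$|D^3f_{F_c}(x)[u,u,u]|\le2|u|_x\,D^2f_{F_c}(x)[u,u].$$

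By (4.1), the same holds for $f_{w'}$. Moreover, $|u|_x^2\le D^2f_C(x)[u,u]\le D^2f_{w'}(x)[u,u]/\omega_1'$. This proves self-concordance.

Let $g=\mathcal P_{x^{-1/2}}$, $\hat w=g^{-1}*w$ and $\hat w'=g^{-1}*w'$. Modulo $L^\perp$, the gradient at $x$ is $(s-\Phi_xw')/\omega_1'=g(\hat w-\hat w')/\omega_1'$. By (4.2), the squared decrement is at most $\|\hat w-\hat w'\|^2_{\hat w'}/\omega_1'$. With spectral decompositions $\hat w=\sum\omega_ic_i$ and $\hat w'=\sum\omega'_jc_j'$, formula (4.5) gives

$$\|\hat w-\hat w'\|_{\hat w'}^2\le2\sum_j\frac{\langle c_j',(\hat w-\hat w')^2\rangle}{\omega_j'}=2\sum_{i,j}\frac{(\omega_i-\omega_j')^2}{\omega_j'}\langle c_i,c_j'\rangle\le2\chi(\hat w,\hat w').$$

The bound now follows from Lemma 4. The last assertion is standard [14, Section 2.2]. □

## 5. SCALE-INVARIANT TARGET MAPS

Let $\Omega$ be irreducible, of rank $r\geq2$. We fix a Jordan frame $c_1,\dots,c_r$, call its linear combinations *diagonal*, and use the notation of Section A.2. Let $\mathcal S$ satisfy the hypotheses of Theorem 4.

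Since $\mathcal S(e,w)=w$, scale invariance shows that $g\bullet w=\mathcal S(g^{-t}e,gw)$ is a continuous action of $G$ on $\Omega$, and that

$$\mathcal S(g^{-t}x,gs)=g\bullet\mathcal S(x,s).$$

As in (4.3), the action determines $\mathcal S$. The hypothesis on pairs sharing a frame gives

$$k\bullet w=kw\quad\text{for orthogonal }k\in G,\qquad\mathcal P_p\bullet w=w\quad\text{for diagonal }p,w\in\Omega.\tag{5.1}$$

Let $\mathfrak h_w$ be the Lie algebra of the stabilizer of $w$. For diagonal $w=\sum\omega_ic_i$, it contains $\mathfrak m\oplus\mathfrak a$ by (5.1). The spaces $\mathfrak g_{ij}$ have distinct $\mathfrak a$-weights and are irreducible under $\mathfrak m$. Hence

$$\mathfrak h_w=\mathfrak m\oplus\mathfrak a\oplus\bigoplus_{(i,j)\in R(w)}\mathfrak g_{ij}$$

for some set $R(w)$ of ordered pairs. It has three properties.

- **(R1)** The condition $(i,j)\in R(w)$ is closed in $w$, because the action is continuous.
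- **(R2)** If $(i,j),(j,k)\in R(w)$ and $i\ne k$, then $(i,k)\in R(w)$, because $\mathfrak h_w$ is a subalgebra.
- **(R3)** If $\omega_i\ne\omega_j$, then $(i,j)$ and $(j,i)$ are not both in $R(w)$.

To see (R3), note that otherwise $\mathfrak h_w$ contains the derivation $[\mathcal L_\xi,\mathcal L_{c_i}]$ for every $\xi\in\mathfrak J_{ij}$. By (5.1), this derivation must annihilate $w$. But it sends $w$ to $\frac14(\omega_i-\omega_j)\xi$.

**Lemma 6.** *On the chamber $W=\{\sum\omega_ic_i:0<\omega_1<\dots<\omega_r\}$, the set $R(w)$ is constant. It is either $\{(i,j):i<j\}$ or $\{(i,j):i>j\}$.*

*Proof.* We first show that $R(w)$ is a linear order for $w$ in a dense subset of $W$. In a given nonempty open subset of $W$, choose a point that minimizes $|R(w)|$. By (R1), $R(w)$ equals a fixed set $R$ on a neighborhood $W_0$ of this point. Let $\mathfrak h$ be the corresponding subalgebra, and let $\mathfrak q=\bigoplus_{(i,j)\notin R}\mathfrak g_{ij}$.

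For $0\ne X\in\mathfrak q$, the space $[X,\mathfrak a]$ is not contained in $\mathfrak h$. So the map $X\mapsto\operatorname{Ad}(\exp X)\mathfrak h$, with values in a Grassmannian, is an immersion at $0$. It is thus injective on a neighborhood $\mathfrak q_0$ of $0$ in $\mathfrak q$. It follows that the continuous map

$$\mathfrak q_0\times W_0\to\Omega,\qquad(X,w)\mapsto\exp(X)\bullet w$$

is injective. Indeed, the stabilizer algebra of the image determines $X$, and then the image determines $w$. By invariance of domain,

$$d\big(r(r-1)-|R|\big)+r\ \le\ \dim\Omega=d\binom r2+r.$$

Hence $|R|\ge\binom r2$. By (R2) and (R3), $R$ is a linear order.

As $R$ ranges over the linear orders, the sets $\{w\in W:R(w)\supseteq R\}$ are closed in $W$ by (R1) and disjoint by (R3). Their union is dense, so they cover $W$. Since $W$ is connected, a single order $R$ occurs.

Finally, take $w\in\Omega\cap\operatorname{cl}W$ with $\omega_i=\omega_{i+1}$ and no other equalities. Then $R(w)\supseteq R$. An orthogonal automorphism that exchanges $c_i$ with $c_{i+1}$ and fixes the rest of the frame also fixes $w$. So $R(w)$ is invariant under the transposition of $i$ and $i+1$.

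If some $j$ lay strictly between $i$ and $i+1$ in the order $R$, then $R(w)$ would contain both $(i,j)$ and $(j,i)$, contrary to (R3). Thus consecutive integers are adjacent in $R$, which leaves only the natural order and its reverse. □

*Proof of Theorem 4.* Let $R$ be the order given by Lemma 6. By (R1), the triangular group $B_R$ fixes every point of $\Omega\cap\operatorname{cl}W$. Each element of $\Omega$ has the form $kw$, with $k$ orthogonal and $w$ in this set. Given $g\in G$, write $gk=k'b$ with $k'$ orthogonal and $b\in B_R$. Then $g\bullet(kw)=k'w$. So $R$ determines the action, and there are at most two maps $\mathcal S$.

The maps $\mathcal T(x,s)$ and $\mathcal T(s,x)$ are continuous. By (4.2) they are scale-invariant, with actions $g*w$ and $g^{-t}*w$, respectively. If $x$ and $s$ share a frame, then $\mathcal P_{x^{-1/2}}$ preserves the face of every idempotent of that frame and of every sum of them, so (4.3) gives $\mathcal T(x,s)=x\circ s$. Thus both maps satisfy the hypotheses. They are distinct, because the derivatives (4.7) for $g_0$ and $g_0^{-1}$ differ when $\lambda_i\ne\lambda_j$. □

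## 6. CONCLUSION

Flags of faces give a bijective target map on every cone, but the regularity of this map depends strongly on the cone. It can be made continuous for all data exactly when the dual cone is stable, and differentiable for all data only in linear programming. Among homogeneous cones, continuity singles out the symmetric ones. On an irreducible symmetric cone, continuity, scale invariance and agreement with the Jordan product determine the map up to the exchange of primal and dual.

We have not determined whether the barriers in Theorem 1 can always be chosen with parameters polynomial in $n$. Such a bound would be a first step towards an efficient target-following algorithm on general stable cones.

## APPENDIX A. HOMOGENEOUS AND SYMMETRIC CONES

**A.1. Matrix realization of homogeneous cones.** The following description is due to Ishi; see [7, Section 3.2]. Consider linear spaces $\mathcal V_{lk}$ of real $n_l\times n_k$ matrices, for $1\le k<l\le r$, such that

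$$\mathcal V_{lk}\mathcal V_{kj}\subseteq\mathcal V_{lj}\quad\text{and}\quad\mathcal V_{lj}\mathcal V_{kj}^T\subseteq\mathcal V_{lk}\quad(j<k<l),\qquad AA^T\in\mathbb RI\quad(A\in\mathcal V_{lk}).$$

We write $AA^T=|A|^2I$ and $d_{lk}=\dim\mathcal V_{lk}$. Form the cone of positive semidefinite block matrices whose diagonal blocks are scalar and whose $(l,k)$ block lies in $\mathcal V_{lk}$ for all $l>k$. The closure of every homogeneous cone is linearly isomorphic to a cone of this form.

The block lower triangular matrices $T$ with positive scalar diagonal blocks and $T_{lk}\in\mathcal V_{lk}$ form a group, which acts on the cone by $X\mapsto TXT^T$. Let $E_j$ have the identity in block $(j,j)$ and zeros elsewhere. The closed cone is the union of the orbits of the matrices $\sum_{j\in J}E_j$, for $J\subseteq\{1,\dots,r\}$ [9]; see also [6].

The minimal face of $\sum_{j\in J}E_j$ consists of the matrices of the cone supported on the blocks in $J$. Its dimension is therefore $|J|+\sum_{k<l,\ k,l\in J}d_{lk}$. In particular, the nonzero extreme vectors form the orbits of $E_1,\dots,E_r$. The orbit of $E_j$ consists of the matrices $uu^T$, where $u$ is a block column with zeros above position $j$, with $tI$ in position $j$ for some $t>0$, and with an element of $\mathcal V_{kj}$ in each position $k>j$.

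*Vinberg's criterion* [23] states that the cone is symmetric if all the numbers $d_{lk}$ are positive and equal.

**A.2. Euclidean Jordan algebras.** We refer to [4]. We write $\mathcal L_x$ for multiplication by $x$, and $\mathcal P_x=2\mathcal L_x^2-\mathcal L_{x^2}$ for the quadratic representation. We count $0$ as an idempotent. The faces of $\operatorname{cl}\Omega$ are the sets $F_c=\mathcal P_c(\operatorname{cl}\Omega)$ with $c$ idempotent, and the face conjugate to $F_c$ is $F_{e-c}$.

Let $w=\sum_a\mu_ap_a$ with distinct eigenvalues $\mu_a$. For small $v$, let $p_b'$ be the spectral idempotent of $w+v$ for the eigenvalues near $\mu_b$. The formula for the derivative of a Löwner operator [20] gives

$$p_b'=p_b+\sum_{a\ne b}\frac{v_{ab}}{\mu_b-\mu_a}+o(\|v\|).\tag{A.1}$$

Suppose now that $\mathfrak J$ is simple, with Jordan frame $c_1,\dots,c_r$. The orthogonal elements of $G$ are Jordan automorphisms, and they act transitively on ordered Jordan frames. The off-diagonal Peirce spaces $\mathfrak J_{ij}$ have a common dimension $d$. The tangent space to the manifold of primitive idempotents at $c_i$ is $\bigoplus_{j\ne i}\mathfrak J_{ij}$.

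The Lie algebra of $G$ has the root decomposition [4, Section VI.3]

$$\mathfrak g=\mathfrak m\oplus\mathfrak a\oplus\bigoplus_{i\ne j}\mathfrak g_{ij},\qquad\mathfrak g_{ij}=\big\{\tfrac12\mathcal L_\xi+[\mathcal L_\xi,\mathcal L_{c_i}]:\xi\in\mathfrak J_{ij}\big\}.$$

Here $\mathfrak m$ consists of the derivations that annihilate the frame, and $\mathfrak a$ consists of the operators $\mathcal L_a$ with $a=\sum a_ic_i$. The operator $\operatorname{ad}\mathcal L_a$ acts on $\mathfrak g_{ij}$ as the scalar $\frac12(a_j-a_i)$. We have $\mathfrak g_{ij}^t=\mathfrak g_{ji}$, and $\{0\}\ne[\mathfrak g_{ij},\mathfrak g_{jk}]\subseteq\mathfrak g_{ik}$ for distinct $i,j,k$.

As an $\mathfrak m$-module, $\mathfrak g_{ij}$ is isomorphic to $\mathfrak J_{ij}$, and this module is irreducible. Indeed, for $u,v\in\mathfrak J_{ij}$, the derivation $[\mathcal L_u,\mathcal L_v]\in\mathfrak m$ acts on $\mathfrak J_{ij}$ by $\xi\mapsto\frac12(\langle v,\xi\rangle u-\langle u,\xi\rangle v)$, and these maps span all skew-symmetric operators.

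For a linear order $R$ on $\{1,\dots,r\}$, let $B_R$ be the connected group of triangular automorphisms with Lie algebra $\mathfrak a\oplus\bigoplus_{(i,j)\in R}\mathfrak g_{ij}$. Every element of $G$ can be written as $kb$ with $k$ orthogonal and $b\in B_R$ [4, Theorem VI.3.6].
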